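# When Does KL Regularization Average Errors? A Classification, with the Exact Price in Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Vieillard et al. (2020) showed that value iteration with Kullback-Leibler (KL) regularization cancels centered evaluation errors and depends linearly on the horizon $H$. Their analysis does not cover multi-step evaluation, nor evaluation without the KL term, although practical algorithms commonly use both. We settle these cases. Fix any KL coefficient, and allow any mixture of evaluation depths and any nonnegative weight on the KL term in the evaluation step. Exactly two of these schemes converge under all bounded martingale-difference errors: one-step evaluation with the full KL term, and complete policy evaluation with none. For the second, the worst-case loss after $k$ iterations with errors of size $\sigma$ is $H^{5/2}\sigma/\sqrt k$ up to logarithms, for large $k$ and every fixed coefficient. Finally, no algorithm that relies on unregularized evaluations of depth two or more admits a bound in terms of the norm of the average error.

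## 1 Introduction

A KL penalty between successive policies makes the current policy a softmax of the sum of all past $q$-functions. Vieillard et al. [1] turned this observation into an explanation of why the penalty helps. For mirror descent value iteration [2], they bounded the loss by $H=(1-\gamma)^{-1}$ times the norm of the *average* evaluation error, plus a term of order $1/k$. Centered errors therefore cancel, whatever the KL coefficient.

The algorithms that motivate this explanation, such as TRPO [3] and MPO [4], fall outside the theorem. They evaluate policies over many steps, and they leave the KL term out of the evaluation. The multi-step case is stated as an open question in [1], and the second choice is studied there only experimentally. All these schemes sum $q$-functions in the same way, so one might expect all of them to average errors.

We show that almost none of them does.

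1. **Classification.** Among all mixtures of depths and all weights on the KL term in the evaluation, exactly two schemes converge under centered errors (Thm. 1). They sit at opposite ends of the family. Every other finite $m$-step scheme converges to a wrong policy on some MDP with i.i.d. noise at a single state-action pair.
2. **Horizon.** The second convergent scheme is natural policy gradient with a constant step size. Its horizon exponent is exactly $5/2$ (Thms. 2 and 3). The lower bound holds for every fixed KL coefficient, however large.
3. **Impossibility.** The bound of [1] holds for no other scheme in the family. With unregularized evaluations of depth at least two, it holds for no algorithm at all (Thm. 4).

## 2 Background and Notations

We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $|r|\le r_{\max}$, where $r_{\max}>0$, and set $v_{\max}=Hr_{\max}$. In our examples the number of actions varies with the state. One may pad with copies of an action that receive the same errors.

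As in [1], $\langle f_1,f_2\rangle=(\sum_af_1(s,a)f_2(s,a))_s$, and the entropy $\mathcal H(\pi)$ and divergence $\mathrm{KL}(\pi\|\mu)$ are functions of the state. The Bellman operator is $T_\pi q=r+\gamma P\langle\pi,q\rangle$, with fixed point $q_\pi$. We write $v_\pi=\langle\pi,q_\pi\rangle$ and $\bar P_\pi v=\langle\pi,Pv\rangle$. Inequalities are component-wise, and $\|\cdot\|$ is the supremum norm.

The *loss* of a policy is $L(\pi)=\|v_*-v_\pi\|$. We have $\|q_*-q_\pi\|\le\gamma L(\pi)$, with equality once each state is given a new predecessor that leads to it surely. Adding such states does not affect the schemes below on the original states. The two criteria are thus interchangeable.

Errors $\epsilon_1,\epsilon_2,\dots\in\mathbb R^{\mathcal S\times\mathcal A}$ are called *centered* if they form a martingale difference sequence with $\|\epsilon_j\|\le\sigma$ for some constant $\sigma$.

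## 3 Regularized MPI

**The family.** Fix $\lambda>0$, a weight $\kappa\ge0$, and a probability distribution $w$ on the depths $\{1,2,\dots,\infty\}$. Starting from the uniform policy $\pi_0$ and from $\|q_0\|\le v_{\max}$, the scheme $\mathrm{MD}(w,\kappa)$ iterates

$$
\begin{cases}
\pi_{k+1}=\operatorname{argmax}_\pi\ \langle\pi,q_k\rangle-\lambda\,\mathrm{KL}(\pi\|\pi_k),\\[2pt]
q_{k+1}=\sum_m w_m\,(T_k)^m q_k+\epsilon_{k+1},
\end{cases}
$$

where

$$
T_kq=r+\gamma P\big(\langle\pi_{k+1},q\rangle-\kappa\lambda\,\mathrm{KL}(\pi_{k+1}\|\pi_k)\big).
$$

Here $(T_k)^\infty q$ is the fixed point of $T_k$. We write $\delta_m$ for the point mass at depth $m$. In all cases,

$$
\pi_{k+1}\propto\exp\Big(\frac1\lambda\sum_{j=0}^kq_j\Big).\tag{1}
$$

**Links to existing algorithms.** The modified policy iteration (MPI) scheme MD-MPI$(\lambda,0)$ of [1] is $\mathrm{MD}(\delta_m,1)$. Its variant without regularized evaluation is $\mathrm{MD}(\delta_m,0)$. Eligibility traces correspond to a geometric $w$. The table places idealized forms of known algorithms in the family and gives their worst-case behavior under centered errors.

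| Depth | $\kappa=1$ | $\kappa=0$ |
|---|---|---|
| $1$ | MD-VI: $\tilde O(H\sigma/\sqrt k)$, by [1] | TD-NPG [5], softmax MoVI [6]: **fails** |
| $1<m<\infty$, or traces | MD-MPI: **fails** | MPO [4]: **fails** |
| $\infty$ | MD-PI: **fails** | NPG [7], Politex [8], TRPO [3]: $\tilde\Theta(H^{5/2}\sigma/\sqrt k)$ |

## 4 Theoretical Analysis

We compare our results with [1, Thm. 1]. It states that if the iterates of $\mathrm{MD}(\delta_1,1)$ satisfy $\|q_j\|\le v_{\max}$, then

$$
\|q_*-q_{\pi_k}\|\le2H\Big\|\frac1k\sum_{j=1}^k\epsilon_j\Big\|+\frac{4H^2(r_{\max}+\lambda\ln|\mathcal A|)}k.\tag{2}
$$

### Which schemes average errors

Say that a scheme *averages errors* if $L(\pi_k)\to0$ almost surely, for every MDP, every initialization and all centered errors. The proof of the next result is in Appx. A.1.

**Theorem 1.** *For every $\lambda>0$, the scheme $\mathrm{MD}(w,\kappa)$ averages errors if and only if $(w,\kappa)=(\delta_1,1)$ or $(w,\kappa)=(\delta_\infty,0)$.*

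*Moreover, let $m<\infty$ and $(m,\kappa)\ne(1,1)$. For all $\gamma\in(0,1)$ and $\sigma>0$, there is an MDP on which $\mathrm{MD}(\delta_m,\kappa)$ almost surely converges to a suboptimal action in some state, although the only errors are i.i.d. uniform on $\{-\sigma,\sigma\}$ at one state-action pair.*

**Source of the bias.** The policy $\pi_{k+1}$ leans toward the noise in $q_k$. Bootstrapping on $\langle\pi_{k+1},q_k\rangle$ therefore overestimates, as in Q-learning [9]. The long-run overestimation at a state equals the average of $\lambda\,\mathrm{KL}(\pi_{k+1}\|\pi_k)$, so the KL term of MD-VI is an exact bias correction. A deeper evaluation also charges this term at states where it does not bootstrap, and then underestimates. The two convergent schemes are the one that always bootstraps and corrects, and the one that does neither.

**Why the bias persists.** One might hope that the policy eventually stops moving, so that the KL term vanishes. But two actions of equal value can receive the same noise with different delays. Their cumulative scores then stay within a bounded distance, and the policy fluctuates forever.

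### Analysis of $\mathrm{MD}(\delta_\infty,0)$

Here $q_j=q_{\pi_j}+\epsilon_j$. Let $\bar\epsilon_j=\epsilon_j-\langle\pi_j,\epsilon_j\rangle$, and define

$$
V_N(k)=\max\sum_{I}\Big\|\sum_{j\in I}\bar\epsilon_j\Big\|,
$$

where the maximum is over partitions of $\{1,\dots,k\}$ into at most $N$ intervals $I$. The next bound is proved in Appx. A.2.

**Theorem 2.** *Let $N=1+2H\ln(k+1)$. For arbitrary errors, $\mathrm{MD}(\delta_\infty,0)$ satisfies*

$$
L(\pi_{k+1})\le\frac{5H^2V_N(k)}k+\frac{H(10v_{\max}+2\lambda\ln|\mathcal A|)}k.
$$

*For centered errors, with probability at least $1-\delta$ and for all $k\ge1$, the first term is at most*

$$
30\,H^{5/2}\sigma\sqrt{\frac{\ln(k+1)\,\ln(4|\mathcal S||\mathcal A|k^3/\delta)}k}.
$$

**Error term.** The classical bound for approximate policy iteration adds the norms of $k$ separate errors, whereas (2) takes the norm of a single sum. Thm. 2 lies in between: errors cancel within each of about $H\ln k$ blocks.

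**Horizon term.** The factor $H^{5/2}$ is far larger than the factor $H$ in (2). The next theorem, proved in Appx. A.3, shows that it is unavoidable.

**Theorem 3.** *Fix $\lambda>0$ and $\sigma>0$. There is a polynomial $k_0$ such that the following holds whenever $H\ge400$ and $k\ge k_0(H)$. There are an MDP with at most $3k$ states, at most $H$ actions and rewards in $[-1,0]$, and centered errors bounded by $\sigma$, for which $\mathrm{MD}(\delta_\infty,0)$ started from $q_0=0$ satisfies, with probability at least $0.9$,*

$$
L(\pi_j)\ge5\cdot10^{-6}\,\frac{H^{5/2}\sigma}{\sqrt k}\qquad\text{for at least }90\%\text{ of the iterations }j\le k.
$$

Since $k_0$ and the size of the MDP are polynomial, logarithmic factors cannot absorb any power of $H$. The exponent $5/2$ is therefore exact for each fixed $\lambda$.

For comparison, unregularized policy iteration amplifies errors by $H^2$ [10] and needs about $H\ln k$ improvement steps. Splitting $k$ evaluations into that many batches also gives $\tilde O(H^{5/2}\sigma/\sqrt k)$. With complete evaluation, a fixed KL penalty thus matches the guarantee of well-chosen batches and does not improve its exponent.

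### Bounds in the norm of the average

Could a different algorithm recover (2) from multi-step evaluations? Without regularization in the evaluation, it cannot (Appx. A.4).

**Theorem 4.** *Let $2\le m\le\infty$, $\sigma\in(0,1]$, and let $k$ be even. Consider any deterministic procedure that, for $j=1,\dots,k$, adaptively chooses a policy $\pi_j$ and a function $q'_j$, observes $T_{\pi_j}^mq'_j+\epsilon_j$, and finally outputs a policy $\hat\pi$. There are a three-state MDP with rewards in $[-1,1]$ and errors with*

$$
\|\epsilon_j\|\le\sigma,\qquad\sum_{j=1}^k\epsilon_j=0,\qquad L(\hat\pi)\ge\gamma\sigma/8.
$$

A bound of the form (2) implies convergence under centered errors. Thms. 1 and 4 therefore show that $\mathrm{MD}(\delta_1,1)$ is the only member of the family with such a bound, even if arbitrary functions of the horizon are allowed as constants.

**Related work.** Kozuno et al. [11] refined the one-step analysis into minimax sample complexity bounds. Liu et al. [5] proved convergence without errors for $\kappa=0$ and finite depths. Davey et al. [12] state moving-average bounds for entropy-regularized variants with $\kappa=0$ and depth $1$ or $\infty$. By Thm. 1, averaging at depth $1$ does not hold without entropy. Their error term for depth $\infty$ multiplies errors by later policies, so it need not be centered.

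For $\mathrm{MD}(\delta_\infty,0)$, the standard analyses either leave an error floor [13] or shrink the step size with the number of iterations [8, 14, 15, 16]. Among them, Lazić et al. [14] use the error of the averaged $q$-function, and Ju and Lan [16] use aggregated advantages. Tsitsiklis [17] proved asymptotic convergence of optimistic policy iteration, which corresponds to the limit $\lambda\to0$. Our proof of Thm. 2 builds on the per-state regret decomposition of [18] and the be-the-leader argument of [19].

**Limitations of our analysis.** We assume an exact greedy step and no entropy bonus. The coefficient $\lambda$ is fixed, so the negative results do not apply when it grows with $k$. The finite-depth examples for Thm. 1 use two exactly tied actions. By continuity they also rule out any rate that is uniform over MDPs without ties, but not convergence on each such MDP. The errors in Thm. 3, and in the examples for Thm. 1 beyond finite $m$-step schemes, may have conditional laws that depend on the past. We do not know the exponent for i.i.d. errors.

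## 5 Conclusion

All KL-regularized schemes sum their $q$-functions, but at a fixed coefficient only two of them always cancel centered errors. One has a linear dependence on the horizon, and the other has exponent $5/2$. The guarantee of [1] thus depends on the evaluation step as much as on the greedy step: it requires a one-step backup in which the KL term removes the bootstrapping bias.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

**Sketch of proof.** Sufficiency follows from (2) and Thm. 2. For necessity, suppose first that some finite depth has positive weight. We keep a state undecided forever and compute the bias it induces at each distance upstream. These biases all vanish, for two noise processes, only for MD-VI. Complete evaluation with $\kappa>0$ needs a separate example.

**Proof.**

*Sufficiency.* For $\mathrm{MD}(\delta_1,1)$, the greedy step and $\mathrm{KL}\ge0$ give $T_{\pi_k}q_k\le T_kq_k\le T_{\pi_{k+1}}q_k$. By induction, $\|q_k\|\le H(r_{\max}+\sigma)$. So (2) applies with $r_{\max}+\sigma$ in place of $r_{\max}$, and the strong law for martingales concludes. For $\mathrm{MD}(\delta_\infty,0)$, use Thm. 2 with arbitrary $\delta$.

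All the examples below start from $q_0=0$. They contain an absorbing state $\bot$ with no reward and no error.

*Necessity when $w\ne\delta_\infty$.* Let $d<\infty$ be the smallest depth with $w_d>0$. A state $s$ has two actions. Action $b$ leads to $\bot$, and action $a$ enters a chain $y_1\to\dots\to y_d\to\bot$. Another chain $u_l\to\dots\to u_1\to s$ leads to $s$. All these transitions have zero reward.

Given a bounded scalar martingale difference sequence $(\xi_k)_{k\ge1}$, with $\xi_0=0$, let the only errors be

$$
\epsilon_k(s,a)=\xi_k,\qquad\epsilon_k(y_d)=-\frac{\xi_k}{w_d\gamma^d}.
$$

No depth below $d$ is used. Hence $q_k(y_i)=0$ for $i<d$, $q_k(y_d)=\epsilon_k(y_d)$, and

$$
q_k(s,a)=\xi_k-\xi_{k-1},\qquad q_k(s,b)=0.
$$

By (1), $\pi_{k+1}(a|s)=p(\xi_k)$ with $p(x)=1/(1+e^{-x/\lambda})$. Writing $\psi(x)=\lambda\ln(1+e^{x/\lambda})$, we have

$$
\lambda\,\mathrm{KL}(\pi_{k+1}\|\pi_k)(s)=\langle\pi_{k+1},q_k\rangle(s)-\psi(\xi_k)+\psi(\xi_{k-1}).\tag{3}
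$$

Let $K$ and $J$ be the long-run averages of $p(\xi_k)(\xi_k-\xi_{k-1})$ and $p(\xi_k)\xi_k$. For the two finite ergodic Markov chains used below, they exist almost surely and are deterministic. By (3), $K$ is also the long-run average of $\lambda\,\mathrm{KL}$ at $s$. The long-run average of $\langle\pi_{k+1},(T_k)^iq_k\rangle(s)$ is $K$ for $i=0$, is $-J/w_d$ for $i=d$, and is $0$ for all other $i$.

Let $\gamma^lQ_l$ be the long-run average of $q_k(u_l)$. Separating the depths that reach $s$ from those that do not gives

$$
Q_l=\sum_{m<l}w_mQ_{l-m}+\beta_l,\qquad
\beta_l=(w_l-\kappa\bar w_l)K-\frac{w_{l+d}}{w_d}J,\tag{4}
$$

where $\bar w_l=\sum_{l\le m\le\infty}w_m$.

Suppose some $\beta_l$ is nonzero, and take the smallest such $l$, so that $Q_l=\beta_l$. Give $u_l$ a second action that earns $\gamma^lQ_l/2$ and leads to $\bot$. Nothing downstream changes. By (1), the policy at $u_l$ converges to the first action if $Q_l>0$ and to the second if $Q_l<0$. The first action has true value $0$, so the limit is suboptimal in both cases.

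It remains to make some $\beta_l$ nonzero. Fix $e>0$ and consider two noise processes.

- The $\xi_k$ are i.i.d. uniform on $\{-e,e\}$. Then $K=J>0$.
- $\xi_k=\operatorname{sign}(\xi_{k-1})Y_k$, with $\operatorname{sign}(0)=1$. The $Y_k$ are i.i.d., equal to $2e$ with probability $1/3$ and to $-e$ otherwise. The function $\phi=p-\frac12$ is odd and strictly concave on $[0,\infty)$. Hence $J>0$ and $K-J=\mathbb E|Y_1|\,(2\phi(e)-\phi(2e))/3>0$.

The ratio $J/K$ differs between the two. If all $\beta_l$ vanish for both, then $w_l=\kappa\bar w_l$ and $w_{l+d}=0$ for all finite $l\ge1$. Taking $l=d$ gives $\kappa=w_d>0$. Taking $l=d+1$ gives $\bar w_{d+1}=0$, so $w=\delta_d$ and $\kappa=1$. Taking $l=1$ gives $w_1=1$. This is MD-VI.

*A single noisy pair.* Let $w=\delta_m$ with $m<\infty$, and modify the part of the MDP below $s$ as follows. A state $y$ leads to $\bot$ and carries the only errors, $\epsilon_k(y)=\xi_k$, which are i.i.d. uniform on $\{-\sigma,\sigma\}$. Action $b$ enters a chain whose $2m$-th state is $y$. With probability $\gamma^m$, action $a$ enters a chain whose $m$-th state is $y$, and otherwise it leads to $\bot$. With $\xi_k=0$ for $k\le0$,

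$$
q_k(s,a)=\gamma^{2m}\xi_{k-1},\qquad q_k(s,b)=\gamma^{2m}\xi_{k-2},
$$

and $(T_k)^iq_k(s,\cdot)=0$ for $0<i<m$. Thus $\pi_{k+1}(a|s)=p(\gamma^{2m}\xi_{k-1})$.

Since $q_k(s,b)$ averages to zero, the telescoping in (3) shows that $\langle\pi_{k+1},q_k\rangle(s)$ and the KL term have the same long-run average $K>0$. The recursion (4) holds for $l\le m$, now with $\beta_l=-\kappa K$ for $l<m$ and $\beta_m=(1-\kappa)K$. One of these is nonzero unless $(m,\kappa)=(1,1)$, and we conclude as above.

*Necessity when $w=\delta_\infty$ and $\kappa>0$.* Choose $H\ge4$ with $\kappa H\ge64\ln H$. Set $\sigma=\lambda\ln H$ and $c=\lambda\min(\kappa,1)/32$. A single state has the actions *stay* (reward $c$, self-loop) and *leave* (reward $0$, to $\bot$).

Let $p_k=\pi_k(\text{stay})$ and $D_k=\sum_{j\le k}q_j(\text{stay})$. We put errors only on *stay*. Then $p_{k+1}=p(D_k)$ and $D_k=D_{k-1}+z_k+\epsilon_k$, where

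$$
z_k=\frac{c-\gamma\kappa\lambda\,\mathrm{KL}(\pi_k\|\pi_{k-1})}{1-\gamma p_k}.
$$

Let $\epsilon_k$ be uniform on $\{-\sigma,\sigma\}$ if $D_{k-1}\le0<D_{k-1}+z_k$, and zero otherwise. These errors are centered.

Suppose $D_{k-1}\le0$. Then $p_k\le1/2$ and $z_k\le2c\le\sigma$, so either $D_k\le0$ or $D_k\in(\sigma,2\sigma]$. In the second case $p_{k+1}\ge\gamma\ge3/4$, and Pinsker's inequality gives $\mathrm{KL}(\pi_{k+1}\|\pi_k)\ge1/8$. Therefore

$$
z_{k+1}\le-\frac{\kappa\lambda/16}{1-\gamma^2}\le-\frac{\kappa\lambda H}{32}\le-2\sigma,
$$

and $D_{k+1}\le0$. Since $D_0=0$, at least every second policy has $p_k\le1/2$. Such a policy has loss at least $c(H-1)$. ∎

### A.2 Proof of Theorem 2

**Sketch of proof.** The policy that follows any interval of iterations is better than the average policy of that interval, by at least the regret incurred there and up to the summed errors. For each state, we cut time where its loss reaches a new level, reading backwards. This uses few intervals and bounds the regret by a small fraction of the cumulative loss. The cumulative loss is in turn at most $H$ times the regret.

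**Proof.** Let $B=2v_{\max}$, $g_j=v_*-v_{\pi_j}\in[0,B]^{\mathcal S}$, $G=\sum_{j=1}^kg_j$ and $V=V_N(k)$. By (1), $\pi_{j+1}$ maximizes, in each state,

$$
F_j(\pi)=\Big\langle\pi,\sum_{i=0}^jq_i\Big\rangle+\lambda\mathcal H(\pi).
$$

Set $\ell_j=F_j(\pi_{j+1})-F_j(\pi_j)\ge0$ and $R=\sum_{j=1}^k\ell_j$. For $1\le a<b$, telescoping gives

$$
\sum_{j=a}^{b-1}\big(\ell_j+\langle\pi_j,q_j\rangle\big)=F_{b-1}(\pi_b)-F_{a-1}(\pi_a).\tag{5}
$$

For any policy $\pi$, the Bellman equation gives

$$
\langle\pi-\pi_j,q_j\rangle=(I-\gamma\bar P_\pi)(v_\pi-v_{\pi_j})+\langle\pi,\bar\epsilon_j\rangle.\tag{6}
$$

**Lemma 1.** *For $1\le a<b$,*

$$
\sum_{j=a}^{b-1}\ell_j\le\sum_{j=a}^{b-1}(g_j-g_b)+H\Big\|\sum_{j=a}^{b-1}\bar\epsilon_j\Big\|.
$$

*Proof.* Since $F_{a-1}(\pi_a)\ge F_{a-1}(\pi_b)$, (5) yields $\sum\ell_j\le\sum\langle\pi_b-\pi_j,q_j\rangle$. Substitute (6) and apply $(I-\gamma\bar P_{\pi_b})^{-1}$. This matrix is nonnegative, has norm $H$, and maps any $x\ge0$ to a vector that is at least $x$. ∎

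**Lemma 2.** *Let $x_1,\dots,x_{k+1}\in[0,B]$ and $\theta\in(0,1)$. There is a partition of $\{1,\dots,k\}$ into at most $1+\theta^{-1}\ln(k+1)$ intervals $[a,b)$ such that*

$$
\sum_{[a,b)}\ \sum_{j=a}^{b-1}(x_j-x_b)\le\theta\sum_{j=1}^kx_j+(1+\theta)B.
$$

*Proof.* Let $y_j=x_j+B/k$ and start from $b=k+1$. Let $a$ be the largest $j<b$ with $(1-\theta)y_j>y_b$, and call it a record. If there is none, let $a=1$. Output $[a,b)$ and repeat with $b=a$, until $b=1$.

Each record multiplies $y_b$ by more than $e^\theta$, and $y_j\in[B/k,(k+1)B/k]$. This bounds the number of intervals. An index that is not a record contributes $x_j-x_b\le\theta y_j$. The contributions of the records telescope to at most $B$. ∎

For each state $s$, apply Lemma 2 to $x_j=g_j(s)$ with $\theta=1/(2H)$, and sum Lemma 1 over the resulting partition. This gives

$$
\|R\|\le\frac{\|G\|}{2H}+\frac32B+HV.\tag{7}
$$

Let $\omega=2v_{\max}+\lambda\ln|\mathcal A|$, so that $F_0(\pi_1)\le F_0(\pi_*)+\omega$. Since $F_k(\pi_{k+1})\ge F_k(\pi_*)$, (5) gives $\sum_{j\le k}\langle\pi_*-\pi_j,q_j\rangle\le R+\omega$. By (6), $\|G\|\le H(\|R\|+\omega+V)$. Together with (7),

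$$
\|G\|\le3HB+2H\omega+2H(H+1)V.
$$

Finally, Lemma 1 on $[1,k+1)$ and $R\ge0$ give $kg_{k+1}\le G+HV$. The first claim follows.

For centered errors, each $\bar\epsilon_j(s,a)$ is a martingale difference bounded by $2\sigma$, because $\pi_j$ is predictable. Let $\iota_b=\ln(4|\mathcal S||\mathcal A|b^3/\delta)$. By Azuma's inequality and a union bound, with probability at least $1-\delta$, every interval $I$ with right endpoint $b$ satisfies $\|\sum_I\bar\epsilon_j\|\le2\sigma\sqrt{2|I|\iota_b}$. Cauchy–Schwarz gives $V\le2\sigma\sqrt{2Nk\iota_k}$, and $N\le4H\ln(k+1)$. ∎

### A.3 Proof of Theorem 3

**Sketch of proof.** Two states form a loop, which is optimal if both keep to it. Each also has a costly exit. If the exit in use is always slightly worse than the other, the two states keep taking turns at exiting. A fluctuation of size $a$ in the exit values then sustains a loss of order $Ha$.

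Centered errors can produce such a fluctuation for $n$ iterations, with $a$ of order $H\sigma/\sqrt n$, by keeping a population of self-looping states undecided. We use order $H$ such populations in succession, so that $n$ is of order $k/H$. Copies of the loop delay each population until its turn.

We first describe the intended policies, then build a reference process that nearly produces them, and finally make the algorithm follow that process.

**Proof.** Throughout, $O(\cdot)$ hides factors that are polynomial in $H$ for fixed $\lambda$ and $\sigma$. Let $\eta=\sigma/10$. The next lemma shows that centered errors can imitate a small drift most of the time.

**Lemma 3 (tracker).** *Let $(\rho_j)$ be predictable with $|\rho_j|\le\eta$, and let $\Gamma=\mathbb E\sum_j|\rho_j|$. There are martingale differences $e_j$ with $|e_j|\le3\eta$, and a random set of* busy *iterations, such that $X_j=\sum_{i\le j}(e_i-\rho_i)$ vanishes whenever $j$ is not busy. The number $Z$ of busy iterations satisfies, for every integer $T\ge1$,*

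$$
\mathbb E\min(Z,T)\le2\sqrt T\,\Gamma/\eta,\qquad\text{and}\qquad\mathbb E|X_j|\le\Gamma.
$$

*If $\rho_j=-\rho<0$ is constant, then $X_j\ge0$, and $\mathbb P(j\text{ is busy})\le4\rho\sqrt n/\eta$ for all $j\le n$.*

*Proof.* Maintain a queue of particles on $\eta\mathbb Z$. At iteration $j$, the first particle, if any, moves by a fair step $\pm\eta$ and is removed if it reaches $0$. Then, with probability $|\rho_j|/\eta$, a new particle is added at $-\eta\operatorname{sign}(\rho_j)$. Let $X_j$ be the sum of the positions, set $e_j=\rho_j+X_j-X_{j-1}$, and call $j$ busy if the queue is then nonempty. The $e_j$ are centered and bounded by $3\eta$.

The expected number of particles is $\Gamma/\eta$. The absolute position of each is a martingale started at $\eta$, which bounds $\mathbb E|X_j|$. The number $\tau$ of moves a particle needs satisfies

$$
\mathbb P(\tau>t)=2^{-t}\binom t{\lfloor t/2\rfloor}\le(t+1)^{-1/2},
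$$

so $\mathbb E\min(\tau,T)\le2\sqrt T$. Since $Z$ is at most the sum of these lifetimes, the first bound follows.

For constant $\rho_j=-\rho$, all particles are positive. The number of pending moves obeys $U_j=(U_{j-1}-1)^++(\text{i.i.d. input})$ with $U_0=0$, so it is stochastically increasing in $j$. Running the queue for $2n$ iterations gives $n\,\mathbb P(n\text{ is busy})\le\mathbb E\min(Z,n)\le4n^{3/2}\rho/\eta$. ∎

**Step 1: the MDP.** Let $M=\lfloor H/400\rfloor$. Let $\nu$ be the smallest even integer with $M\nu^8\ge k$, and set $n=\nu^8$ and $K=Mn$. For $1\le l\le M$, define

$$
g=\frac{\sigma H^2}{4000},\quad\alpha=\frac{30g}H,\quad g_l=g-(l-1)\alpha,\quad a_l=\frac{(2+\gamma)g_l}H,\quad c_l=\frac{4(1-\gamma^2)a_l}{\gamma^2}.
$$

Then $g_l\in[0.925g,g]$ and $c_l\le25g/H^2=\eta/16$.

In Steps 1 and 2, *rewards and values are expressed in units of $1/\sqrt n$*. Besides an absorbing state $\bot$ with no reward, which receives all unspecified probability, the states are as follows.

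- **Pairs.** For each $l$, pair $l$ consists of $u_l^+$ and $u_l^-$. From $u_l^\pm$, action *pass* leads to $u_l^\mp$ and action *exit* leads to $x^\pm$. Both have zero reward.
- **Selectors.** The states $x^\pm$ have actions $1,\dots,M$. Action $l$ has reward $r_l=(a_l-g_l)/\gamma$. It leads to a uniform state of the bank $B_l^\pm$ with probability $1/2$, and to a uniform state of pair $l$ with probability $p'_l$.
- **Banks.** Each $B_l^\pm$ has $n$ states with two actions, both of which self-loop with probability $\gamma$. Action *bad* has reward $-c_l$. Action *good* has reward $0$ and leads to a uniform state of pair $l$ with probability $p_l$.

We take $p_1=p'_1=0$ and choose the other probabilities in Step 2. All rewards are nonpositive, so $v_*=0$ on the pairs.

Take *exit*, $1$ and *bad* as reference actions, and write $\Delta q(s,a)=q(s,a)-q(s,\text{reference})$. We put no errors on reference actions. By (1), $\pi_{j+1}\propto\exp(D_j/\lambda)$, with *scores*

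$$
D_j=\sum_{i=1}^j(\Delta q_{\pi_i}+\epsilon_i).
$$

For any policy $\pi$ and any state of $B_l^\pm$,

$$
\Delta q_\pi(\text{good})=c_l+\gamma p_l\,\frac{v_\pi(u_l^+)+v_\pi(u_l^-)}2.\tag{8}
$$

So the coordinates of $\Delta q_\pi$ fall into $O(1)$ classes, the same for all $\pi$, within which they are equal.

**Step 2: the plan.** Write $t=j/n$, and call $(l-1,l]$ *generation $l$*. Pair $i\ge2$ is *released* at time $t_i=(i-1)/4$. Pair $1$ is never released. In generation $l$, given a sign $\zeta\in\{+,-\}$, the planned policy is as follows.

- Both selectors play $l$.
- In a released pair, both states pass. In the other pairs, $u^\zeta$ exits and $u^{-\zeta}$ passes.
- Banks of index below $l$ play *good*, and those above $l$ play *bad*.
- Half of $B_l^\zeta$ plays *bad*. The other half, and all of $B_l^{-\zeta}$, play *good*.

Under this policy, released pairs and good bank states have value $0$. Bad states of $B_i^\pm$ have value $-c_i/(1-\gamma^2)=-4a_i/\gamma^2$. Exiting is therefore worth $-g_l$ at $u^\zeta$ and $a_l-g_l$ at $u^{-\zeta}$. None of these values depends on the $p_i$ or $p'_i$.

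*Pairs.* An unreleased pair has values $-g_l$ and $-\gamma g_l$. With $\theta_l=(1-\gamma^2)g_l$, the choice of $a_l$ gives

$$
\Delta q(u^\zeta,\text{pass})=\theta_l,\qquad\Delta q(u^{-\zeta},\text{pass})=-\theta_l.\tag{9}
$$

Its mean value is $-b(t)$, where $b(t)=(1+\gamma)g_l/2\in[0.9g,g]$. In a released pair, $\Delta q(\text{pass})\ge g_l-a_l\ge g/2$.

*Banks.* For $i\ge2$, let $I_i=\gamma\int_0^{t_i}b$ and $p_i=(i-1)c_i/I_i$. Then $p_i\le112/H^2\le1-\gamma$. The planned difference (8) is at most $c_i-3.6c_i$ before $t_i$, and equals $c_i$ afterwards. Its integral $\Psi_i$ satisfies

$$
\Psi_i(i-1)=0,\qquad\Psi_i(t)\le-c_i\min(t,\,i-1-t)\quad\text{on }[0,i-1].\tag{10}
$$

*Selectors.* Let $f_i(t)$ be the planned value of action $i$, averaged over the two signs, with the contribution of pair $i$ left out. It is the same for both selectors and lies in $[r_i-2a_i/\gamma,r_i]$. Since $r_i-r_{i-1}\in[0.99\alpha,\alpha]$ and $2a_i/\gamma\le0.21\alpha$,

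$$
f_i-f_{i-1}\in[\tfrac34\alpha,\tfrac54\alpha].
$$

Set $o_1=0$ and $o_i=o_{i-1}+\int_0^{i-1}(f_i-f_{i-1})$, so that $\frac38\alpha i(i-1)\le o_i\le\frac58\alpha i(i-1)$. For $i\ge2$, let $p'_i=o_i/I_i\le84M/H\le1/2$.

Let $\Phi_i(t)$ be the integral over $[0,t]$ of the full sign-averaged value of action $i$. We claim that

$$
\Phi_l(t)-\Phi_i(t)\ge\tfrac34\alpha\min(t-l+1,\,l-t)\qquad\text{for }t\in(l-1,l],\ i\ne l.\tag{11}
$$

Let $\tilde\Phi_i(t)=\int_0^tf_i-o_i$. The difference $\tilde\Phi_i-\tilde\Phi_{i-1}$ vanishes at $i-1$ and has slope at least $\frac34\alpha$, so (11) holds for $\tilde\Phi$. We have $\Phi_i=\tilde\Phi_i$ if $i=1$ or $t\ge t_i$, and in particular for $i=l$. Before $t_i$,

$$
\gamma p'_ib\ge1.35\,\alpha i\ge f_i-f_1+\alpha,
$$

so $\Phi_i(t)\le\Phi_1(t)-\alpha t\le\Phi_l(t)-\alpha t$. This proves (11).

**Step 3: a reference process.** We return to true units. We define scores $D_j^\circ=\sum_{i\le j}(d_i+\epsilon_i^\circ)$, with $d_i$ predictable and $\epsilon_i^\circ$ centered, without reference to the algorithm.

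Split each generation into $\nu^2$ *periods* of $\nu^6$ iterations. Releases occur at period boundaries. The first $\nu^5$ iterations of a period form its *draw*, which produces a sign $\zeta$. During the draw, $d_j$ is the planned $\Delta q$ averaged over the two signs. For the rest of the period, it is the planned $\Delta q$ for the sign drawn. The errors $\epsilon^\circ$ have two components.

*Draws.* In generation $l$, let $W=\theta_l(\nu^6-\nu^5)/\sqrt n=O(\nu^2)$. During the draw, run a fair random walk from $0$ with steps $\pm W/\lceil W/\eta\rceil$, stopped at $\pm W$. In every unreleased pair, subtract its increments from the score of $u^+$ and add them to that of $u^-$. Let $\zeta$ be the sign of the barrier reached, or a fair coin if none is reached. The signs are i.i.d. and fair.

The mean absorption time is $O(\nu^4)$ from any starting point, so the absorption time has a geometric tail on that scale. All draws thus reach a barrier, except with probability $O(\nu^{-1})$.

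*Bank control.* During generation $l$ only, each state of $B_l^\pm$ receives the errors of two trackers of its own.

The first has $\rho_j=-c_l/\sqrt n$, which offsets (8). By Lemma 3, it is busy with probability at most $4c_l/\eta\le1/4$ at each iteration. These trackers are independent. By Hoeffding's inequality, at least half of them are idle in each bank at all times, except with probability $O(\nu^{-1})$.

At the end of each draw, *select* $n/2$ states of $B_l^\zeta$, with idle first trackers if possible. These are the states that play *bad* in the plan. Each state has a control variable $y_j$, initially $0$. It moves at speed $\eta$ until it reaches $-\nu$ if the state is selected, and $+\nu$ otherwise. The second tracker has $\rho_j=y_j-y_{j-1}$, so $\Gamma\le2\nu^3$.

By (10), the score of such a state during generation $l$ is

$$
X_j^{(1)}+y_j+X_j^{(2)},\qquad X_j^{(1)}\ge0.\tag{12}
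$$

**Step 4: the reference process follows the plan.** Let $\pi_j^\circ\propto\exp(D_{j-1}^\circ/\lambda)$. Call iteration $j\le K$ *exceptional* for a state if it lies in a draw, or if the planned action does not lead the other scores in $D_{j-1}^\circ$ by at least $\nu$.

We claim that each state has $O(\nu^7)$ exceptional iterations in expectation. The draws and the failure events of Step 3 contribute this much. The other cases are as follows.

- *Unreleased pairs.* After a draw, the scores of $u^\zeta$ and $u^{-\zeta}$ are $-W$ and $W$. By (9), they return linearly to $0$ at the end of the period. This costs $O(\nu^5)$ iterations per period.
- *Released pairs.* The scores start at $0$ and grow by at least $g/(2\sqrt n)$ per iteration. This costs $O(\nu^5)$ iterations.
- *Selectors.* The scores are $\sqrt n(\Phi_i-\Phi_1)$ plus a sum of $O(\nu^2)$ independent centered terms of size $O(\nu^2)$, one per period. By Doob's inequality, the largest deviation has mean $O(\nu^3)$. By (11), this costs $O(\nu^3\sqrt n)=O(\nu^7)$ iterations.
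- *Banks before their generation.* By (10), the cost is $O(\nu^5)$.
- *Banks during their generation.* Use (12). The second tracker is busy for $O(\nu^3\sqrt n)$ iterations in expectation. The control moves for $O(\nu)$ iterations per period. The first tracker matters only for a selected state. It then starts idle, so Lemma 3 with $T=\nu^6$ and $\Gamma=O(\nu^2)$ bounds its expected busy time in the period by $O(\nu^5)$.
- *Banks after their generation.* The score starts at or above $-\nu-|X^{(2)}|$, with $\mathbb E|X^{(2)}|\le2\nu^3$, and grows by $c_l/\sqrt n$ per iteration. This costs $O(\nu^7)$ iterations in expectation.

Outside draws, let $h_j$ be the sum over states of the $\ell_1$ distances between $\pi_j^\circ$ and the plan, giving each bank state weight $1/n$. During draws, let $h_j=1$. At a non-exceptional iteration, the distance at a state is $O(e^{-\nu/\lambda})$. Hence

$$
\mathbb E\sum_{j\le K}h_j=O(\nu^7).\tag{13}
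$$

Start from a non-bank state, or uniformly in a bank. Under any policy, the discounted number of visits to a given bank state is $O(1/n)$, since banks are entered uniformly. Now use the identity

$$
v_\pi-v_\mu=(I-\gamma\bar P_\pi)^{-1}\langle\pi-\mu,q_\mu\rangle
$$

and $\|q_\mu\|=O(1/\sqrt n)$. The non-bank values and mean bank values of $\pi_j^\circ$ are within $O(h_j/\sqrt n)$ of the planned ones. These quantities determine $\Delta q$. Therefore $Y_j=\sum_{i\le j}\|d_i-\Delta q_{\pi_i^\circ}\|$ satisfies

$$
\mathbb EY_K=O(\nu^3).\tag{14}
$$

**Step 5: the algorithm follows the reference process.** For each of the $O(1)$ classes of coordinates, run one more tracker, with the predictable input

$$
\rho_j=d_j-\Delta q_{\pi_j}.
$$

This input is $O(1/\sqrt n)$, hence at most $\eta$ for large $\nu$. Give the algorithm the errors $\epsilon_j=\epsilon_j^\circ+e_j$, where $e_j$ is the output of the tracker of the relevant class. These errors are centered and bounded by $9\eta\le\sigma$.

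By construction, $D_j-D_j^\circ=\sum_{i\le j}(e_i-\rho_i)$. So $\pi_{j+1}=\pi_{j+1}^\circ$ whenever all the new trackers are idle at $j$. Let $Z_j$ count the iterations up to $j$ at which one of them is busy. Then

$$
\sum_{i\le j}\|\rho_i\|\le Y_j+O(Z_{j-1}/\sqrt n).
$$

Let $T=\lceil\nu^{7.5}\rceil$. Let $J$ be the first $j$ with $Z_j\ge T$ or $Y_j\ge\nu^{3.5}$, or $K$ if there is none before. Then $\sum_{i\le J}\|\rho_i\|=O(\nu^{3.5})$. Apply Lemma 3 to the inputs $\rho_i\mathbf 1_{\{i\le J\}}$ and sum over the classes. Markov's inequality gives

$$
\mathbb P(Z_J\ge T)=O(\nu^{3.5}/\sqrt T)=O(\nu^{-1/4}).
$$

By (14), $\mathbb P(Y_K\ge\nu^{3.5})=O(\nu^{-1/2})$. So $Z_K<T$ with probability $1-O(\nu^{-1/4})$. By (13), with probability $1-O(\nu^{-1/4})$, at most $\nu^{7.75}$ iterations have $h_j>\nu^{-1/2}$.

On these events, all but $O(\nu^{7.75})$ of the $K=M\nu^8$ iterations satisfy $\pi_j=\pi_j^\circ$ and $h_j\le\nu^{-1/2}$. At such an iteration,

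$$
L(\pi_j)\ge-v_{\pi_j}(u_1^\zeta)\ge\frac{g_l-O(\nu^{-1/2})}{\sqrt n}\ge0.9\,g\sqrt{\frac MK}.
$$

Finally, $g=\sigma H^2/4000$, $M\ge H/800$ and $K/k=1+O(1/\nu)$. All the claims of the theorem, including those on the rewards and the number of states, therefore hold once $\nu$ exceeds a polynomial in $H$. ∎

### A.4 Proof of Theorem 4

**Sketch of proof.** The answers hide the best action of one state for half of the run. The queried policies then undervalue that state on average, and the answers never reveal which upstream action leads to it.

**Proof.** The states are $u$, $s$ and an absorbing state $\bot$ with no reward. The actions are $+$ and $-$. Every trajectory will reach $\bot$ within two steps. As $m\ge2$, the input $q'_j$ then affects $T_{\pi_j}^mq'_j$ only through the constant $\gamma^m\langle\pi_j,q'_j\rangle(\bot)$. We add this constant to all answers and omit it below.

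Answer $0$ at $u$ and $\bot$, and $\pm z_j$ at $(s,\pm)$. Let $x_j=\pi_j(+|s)-\pi_j(-|s)$. Take $z_j=0$ for $j\le k/2$. Then choose $\zeta\in\{-1,1\}$ with $\zeta\sum_{j\le k/2}x_j\le0$, and take $z_j=\zeta\sigma$ for $j>k/2$. The averages over the run satisfy $\bar z=\zeta\sigma/2$ and $\zeta\bar x\le1/2$.

These answers determine $\hat\pi$. Choose an action $\chi$ with $\hat\pi(\chi|u)\le1/2$, and define the MDP as follows. At $s$, action $\pm$ earns $\pm\bar z$ and leads to $\bot$. At $u$, action $\chi$ earns $-\gamma\bar x\bar z$ and leads to $s$. The other action earns $0$ and leads to $\bot$.

In this MDP, the only nonzero errors in the answers are

$$
\epsilon_j(s,\pm)=\pm(z_j-\bar z),\qquad\epsilon_j(u,\chi)=\gamma(\bar x-x_j)\bar z.
$$

They are bounded by $\sigma$ and sum to zero. Yet $q_*(u,\chi)=\gamma(|\bar z|-\bar x\bar z)\ge\gamma\sigma/4$, while the other action at $u$ has value $0$ and is played with probability at least $1/2$. Hence $L(\hat\pi)\ge\gamma\sigma/8$. ∎
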